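\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[2]{\langle #1\rangle #2}
\newcommand{\fn}{\mathit{FN}}
\newcommand{\den}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}
\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\fresh}{\mathrel{\#}}
\newcommand{\Free}{\mathit{Free}}
\newcommand{\nm}{\mathit{name}}
\newcommand{\slot}{\mathit{slot}}
\newcommand{\wit}{\mathit{wit}}
\newcommand{\vis}{\mathit{vis}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title[Constraint solving with generalised binders]
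{Constraint solving with generalised binders:\\ a decidability dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-permutative nominal constraints allow a variable to stand for an unknown
bound name. Many languages bind a whole list or pattern of names at once, and
their rule schemes use a variable for the entire binder. We study equality and
freshness constraints of this kind, interpreted using the standard (ordered)
notion of generalised name abstraction. For each finite signature whose sorts
are inhabited, we determine whether satisfiability is decidable when
constraints may use the abstraction types of that signature. The answer depends
on computable graphs which record the sorts that can bind names in other sorts.
If these graphs are acyclic then the problem is in \NEXP{}, and otherwise it is
undecidable. For the polyadic $\lambda$-calculus the problem is
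\NEXP{}-complete. For the polyadic $\pi$-calculus, with the same sort of name
vectors in inputs and outputs, it is undecidable with six vector variables and
arbitrarily many name variables, although terms are identified only up to
$\alpha$-equivalence. We also translate full equivariant unification into the
decidable case in polynomial time.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Type systems and operational semantics are usually given by schematic rules.
To execute such rules, or to compute their overlaps, one must solve equations
between schematic terms modulo $\alpha$-equivalence. \emph{Nominal abstract
syntax} \cite{GP02} supports this with first-order methods. When bound names
are constants, the equations are solved in polynomial time by nominal
unification \cite{UPG04,CF08}. Cheney's equivariant unification \cite{Che10}
also admits unknown names and unknown permutations. Lakin \cite{Lak11} isolated
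a simple intermediate language of \emph{non-permutative} constraints, in which
the binder $x$ of an abstraction $\abs{x}{t}$ is a variable ranging over names.
Satisfiability in that language is \NP{}-complete \cite{Lak11,SSK19}.

In all of these problems an abstraction binds one name. Yet rule schemes
routinely contain terms such as $\lambda\vec x.\,e$, a case branch
$p\Rightarrow e$, or the process $a(\vec x).\,\overline b\langle\vec x\rangle$,
where one meta-variable stands for a binder of unknown size. The meaning of
these terms is well understood. It is given by \emph{generalised abstraction},
which permits a compound value in binding position. This construction is used
in FreshML \cite{SPG03}, is developed in \cite[Section~4.6]{Pit13}, and
includes the list binders of Nominal Isabelle \cite{UK12}. We ask when the
corresponding constraints can be solved.

The question also arises from within \cite{Lak11}. Lakin encodes equivariant
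unification between names by using abstractions to say that two pairs of names
are related by a bijection. He asks for a counterpart of this construction at
arbitrary types \cite[Section~7]{Lak11}. A variable ranging over lists of
bound names provides one, so it is natural to ask what such variables cost.

One of his examples already shows what changes. If $x$ and $y$ range over
names, then
\begin{equation}\label{eq:intro}
  \abs{x}{y}=\abs{y}{x}
\end{equation}
just says that $x=y$. If they range over lists of names, it says that $y$ is
the image of $x$ under an involution of the set of names in $x$. The equation
now describes an unknown permutation of an unknown finite set. We shall see
that nine equations of this form, together with constraints that follow
individual names through the permutations, suffice for undecidability.

In \eqref{eq:intro}, lists bind names which occur in lists. Our main result is
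that this circularity, possibly passing through several sorts, is the only
obstacle to a decision procedure.

\subsection{Contributions}

Let $\Sigma$ be a finite signature with generalised abstraction and inhabited
sorts. Write $\Sat(\Sigma)$ for the satisfiability problem for conjunctions of
equality and freshness constraints which use single-name abstractions and the
abstraction types of $\Sigma$. For each name sort, consider the data sorts
whose values can have arbitrarily many free names of that sort. Draw an edge
from $D$ to $E$ if some abstraction of $\Sigma$ lets the names of an $E$-value
bind those of a $D$-value. We call $\Sigma$ \emph{stratified} if these graphs
are acyclic (Definition~\ref{def:graph}). We prove the following.
\begin{itemize}
\item If $\Sigma$ is stratified then $\Sat(\Sigma)$ is in \NEXP{}. If it is
  not, then $\Sat(\Sigma)$ is undecidable (Theorem~\ref{thm:dichotomy}).
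\item If one of the graphs has a loop, then six variables of data sort,
  together with name variables, suffice for undecidability
  (Theorem~\ref{thm:six}). This applies to the polyadic $\pi$-calculus with a
  single sort of name vectors.
\item For the polyadic $\lambda$-calculus the problem is \NEXP{}-complete
  (Theorem~\ref{thm:nexp}), so the general upper bound is optimal.
\item Full equivariant unification over any ordinary nominal signature reduces
  in polynomial time to satisfiability over a stratified signature
  (Theorem~\ref{thm:eu}).
\end{itemize}
The undecidable problems contain no substitution, list concatenation, context
variables or structural congruence. Throughout, the order of names in a binder
is significant. We do not treat binders which are sets.

Section~\ref{sec:background} collects background material, and
Section~\ref{sec:syntax} defines the constraints and the graphs.
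Section~\ref{sec:decision} gives the decision procedure, and
Section~\ref{sec:groups} proves undecidability. Section~\ref{sec:eu} treats
equivariant unification and the lower bound. Sections~\ref{sec:related}
and~\ref{sec:conclusion} discuss other work and conclude.

\section{Background}
\label{sec:background}

We review generalised abstraction and equivariant unification, and state the
theorem from group theory on which our undecidability proofs rest.

\subsection{Nominal abstract syntax with generalised abstraction}

\begin{defi}[Signatures]
A \emph{signature} $\Sigma$ has finitely many \emph{name sorts} $N,M$,
\emph{data sorts} $D,E$ and \emph{constructors} $K:T\to D$, where types are
given by
\[
  T,U,B\ ::=\ N\ \mid\ D\ \mid\ \kw{unit}\ \mid\ T*\cdots*T\ \mid\ [B]U .
\]
A \emph{sort} is a name sort or a data sort. An abstraction type $[B]U$
\emph{occurs in $\Sigma$} if it is a subexpression of the argument type of a
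constructor. The signature is \emph{ordinary} if $B$ is a name sort in every
such type.
\end{defi}

Each name sort has a countably infinite set of names. The \emph{ground trees}
are the well-typed expressions of the grammar
\[
  g\ ::=\ n\ \mid\ ()\ \mid\ (g,\dots,g)\ \mid\ K\,g\ \mid\ \abs{g}{g},
\]
where $n$ is a name, and $\abs{b}{g}$ has type $[B]U$ if the \emph{binder} $b$
has type $B$ and the \emph{body} $g$ has type $U$. As in \cite{Lak11}, we
always assume that every sort has a ground tree.

The free names of a tree are given by $\fn(n)=\{n\}$, by
\[
  \fn(\abs{b}{g})=\fn(g)\setminus\fn(b),
\]
and by taking unions at the other term-formers. We write $\fn_N(g)$ for the
free names of sort $N$. A \emph{permutation} is a sort-preserving bijection on
names which moves finitely many of them. It acts on a tree by renaming every
leaf. When we say that it \emph{fixes} a set of names, we mean pointwise.

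\begin{defi}[$\alpha$-equivalence]\label{def:alpha}
The relation $=_\alpha$ on trees of the same type is defined by recursion on
size. It is equality on names, and it is componentwise on unit, tuples and
applications of the same constructor. Finally,
$\abs{b}{g}=_\alpha\abs{b'}{g'}$ iff there is a permutation $\rho$ which fixes
$\fn(\abs{b}{g})$ and satisfies $\rho\cdot b=_\alpha b'$ and
$\rho\cdot g=_\alpha g'$.
\end{defi}

This is the construction of \cite[Section~4.6]{Pit13}. For lists of names it is
\cite[Definition~3.2]{UK12}, and for single names it is the usual notion. It is
standard, and immediate by induction on size, that $=_\alpha$ is a congruence
which preserves free names and is preserved by permutations. We call its
classes \emph{$\alpha$-trees}, and we apply term-formers, permutations and
$\fn$ to them directly.

\begin{lem}[Permutations and $\alpha$-trees]\label{lem:basic}
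The following hold for all $\alpha$-trees.
\begin{enumerate}
\item $\pi\cdot\abs{b}{u}=\abs{b'}{u'}$ iff some permutation $\rho$ agrees with
  $\pi$ on $\fn(\abs{b}{u})$ and satisfies $\rho\cdot b=b'$ and
  $\rho\cdot u=u'$.
\item $\pi\cdot u=\pi'\cdot u$ iff $\pi$ and $\pi'$ agree on $\fn(u)$.
\item If $\pi$ moves only names in $\fn(b)$ then
  $\abs{b}{u}=\abs{\pi\cdot b}{(\pi\cdot u)}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), apply Definition~\ref{def:alpha} to
$\abs{\pi\cdot b}{(\pi\cdot u)}$ and compose the resulting permutation with
$\pi$. For (2) it is enough to show that $\pi\cdot u=u$ iff $\pi$ fixes
$\fn(u)$. We use induction, where only the case $u=\abs{b}{v}$ needs comment.
If $\pi\cdot u=u$, the permutation $\rho$ given by (1) satisfies
$\rho\cdot v=v$. It therefore fixes $\fn(v)\supseteq\fn(u)$, so $\pi$ fixes
$\fn(u)$. For the converse, take $\rho$ to be the identity in (1). Part (3) is
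an instance of Definition~\ref{def:alpha}.
\end{proof}

\begin{lem}[Checking $\alpha$-equivalence]\label{lem:check}
$\alpha$-equivalence of ground trees is in \NP{}.
\end{lem}
\begin{proof}
Follow Definition~\ref{def:alpha}, guessing one permutation at each abstraction
node. By Lemma~\ref{lem:basic}(2), only the restriction of $\rho$ to
$\fn(b)\cup\fn(g)$ matters. This restriction takes values in
$\fn(b')\cup\fn(g')$, so $\rho$ can be chosen to move only names of the two
trees. There is one recursive call per node.
\end{proof}

The \emph{skeleton} $g^\flat$ of a tree is the first-order term obtained by
replacing each name of sort $N$ by a constant $\bullet_N$ and reading
abstraction as a binary function symbol. We call these leaves
\emph{$N$-leaves}. Trees which are $\alpha$-equivalent have the same skeleton.
A position is \emph{visible} if the path to it never enters the binder of an
abstraction. Every free name occurs at a visible leaf. For a given skeleton,
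$\fn_N$ depends only on how the $N$-leaves are named.

\begin{lem}[Naming visible leaves]\label{lem:naming}
Let $\Omega$ be a finite, non-empty set of names of sort $N$. If a skeleton has
at least $|\Omega|$ visible $N$-leaves, then its $N$-leaves can be named so
that the set of free names of sort $N$ is $\Omega$.
\end{lem}
\begin{proof}
Map the visible $N$-leaves onto $\Omega$, and give all other $N$-leaves a name
outside $\Omega$. No binder then contains a name from $\Omega$.
\end{proof}

\subsection{Equivariant unification}

An \emph{equivariant unification} problem \cite{Che10} over an ordinary
signature is a finite set of equality and freshness constraints. Its terms are
built from name constants, variables of any type, the term-formers, and
applications $\Pi\cdot t$ of permutation expressions. These expressions are
generated by composition and inversion from the identity, \emph{permutation
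variables} $Q$, and swappings $(a\;b)$ of terms of the same name sort. A
solution assigns $\alpha$-trees to variables and permutations to permutation
variables so that all of the constraints hold.

\subsection{Finite quotients of groups}

A word $w$ in the generators of a group $G$ and their inverses \emph{survives}
if some homomorphism from $G$ to a finite group maps it to a non-identity
element. The next result is due to Slobodskoi \cite{Slo81}. This formulation is
\cite[Theorem~2.1]{BW15}.

\begin{thm}[Slobodskoi]\label{thm:slob}
There is a finitely presented group $G$ for which the set of surviving words is
not recursive.
\end{thm}

\section{Syntax and semantics of generalised constraints}
\label{sec:syntax}

Our constraint language is that of \cite{Lak11}, except that a binder may be a
term of any type for which the signature provides an abstraction.

\begin{defi}[Terms and constraint problems]
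Each variable has a sort. The \emph{terms} over $\Sigma$ are the well-typed
expressions of the grammar
\[
  t\ ::=\ x\ \mid\ ()\ \mid\ (t,\dots,t)\ \mid\ K\,t\ \mid\ \abs{t}{t},
\]
where an abstraction of type $[B]U$ may be formed if $B$ is a name sort or
$[B]U$ occurs in $\Sigma$. A \emph{problem} $\Phi$ is a finite set of equations
$t=t'$ between terms of the same type and freshness constraints $a\fresh t$,
where $a$ is a variable of name sort. Its \emph{size} is its number of nodes.
\end{defi}

Variables of compound type are unnecessary, since they can be expanded into
units, tuples and abstractions of new variables. We speak of \emph{name
variables} and \emph{data variables} according to sort. Distinct variables may
take the same value.

\begin{defi}[Satisfiability]
A \emph{valuation} $V$ maps variables to $\alpha$-trees of the right sorts. It
extends homomorphically to terms, and we write $\den{t}{V}$ for the result. It
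satisfies $t=t'$ if $\den{t}{V}=\den{t'}{V}$, and it satisfies $a\fresh t$ if
$V(a)\notin\fn(\den{t}{V})$. A \emph{solution} of $\Phi$ satisfies all of its
constraints. We write $\Sat(\Sigma)$ for the set of problems over $\Sigma$
which have a solution.
\end{defi}

We now define the property of signatures which governs decidability. The sets
$\vis(T)$ of sorts \emph{visible in} $T$ are the least sets such that
\begin{gather*}
  \vis(N)=\{N\},\qquad \vis(\kw{unit})=\emptyset,\qquad \vis([B]U)=\vis(U),\\
  \vis(T_1*\cdots*T_k)=\bigcup_i\vis(T_i),\qquad
  \vis(D)=\{D\}\cup\bigcup_{K:T\to D}\vis(T).
\end{gather*}
Since all sorts are inhabited, a sort is visible in $T$ exactly when some tree
of type $T$ has a subtree of that sort at a visible position. A data sort $D$
is \emph{$N$-unbounded} if $|\fn_N(g)|$ is unbounded as $g$ ranges over trees
of sort $D$.

\begin{defi}[Binding graphs and stratification]\label{def:graph}
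For a name sort $N$, the vertices of the \emph{binding graph} $\mathcal G_N$
are the $N$-unbounded data sorts. There is an edge $D\to E$ if some type $[B]U$
occurring in $\Sigma$ has $D\in\vis(U)$ and $E\in\vis(B)$. The signature is
\emph{stratified} if no $\mathcal G_N$ has a directed cycle. Loops count as
cycles.
\end{defi}

These graphs are computable. By Lemma~\ref{lem:naming}, $D$ is $N$-unbounded
iff its trees have arbitrarily many visible $N$-leaves. Read the constructors
as productions of a context-free grammar with the single terminal $N$, erasing
binders, units and the other name sorts. The condition is then that $D$
generates an infinite language, which is decidable.

\begin{exa}[Polyadic calculi]\label{ex:calculi}
Let $N$ be a name sort, and let $\kw{list}$ have constructors
$\kw{Nil}:\kw{unit}\to\kw{list}$ and $\kw{Cons}:N*\kw{list}\to\kw{list}$. The
signature $\Sigma_\lambda$ of the polyadic $\lambda$-calculus adds
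\[
  \kw{Var}:N\to\kw{exp},\qquad \kw{App}:\kw{exp}*\kw{exp}\to\kw{exp},\qquad
  \kw{Lam}:[\kw{list}]\kw{exp}\to\kw{exp}.
\]
Its only edge is $\kw{exp}\to\kw{list}$, so it is stratified. The signature
$\Sigma_\pi$ of the polyadic $\pi$-calculus instead adds a sort $\kw{proc}$,
with constructors for the inactive process $0$, parallel composition,
replication and restriction, and
\[
  \kw{Out}:N*\kw{list}*\kw{proc}\to\kw{proc},\qquad
  \kw{In}:N*[\kw{list}]\kw{proc}\to\kw{proc}.
\]
Here $\kw{list}$ is visible in $\kw{proc}$, so there is a loop at $\kw{list}$.
\end{exa}

Every ordinary signature is stratified. So is every signature in which no data
sort is visible both in a binder type and in a body type, as when patterns and
expressions are disjoint syntactic classes. In particular, $\Sigma_\pi$ becomes
stratified if inputs and outputs use separate copies of $\kw{list}$. The price
is that a scheme such as $a(\vec x).\,\overline b\langle\vec x\rangle$ can no
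longer be written.

\section{A decision procedure for stratified signatures}
\label{sec:decision}

In this section $\Sigma$ is fixed, and implicit constants depend on it. We show
that if $\Sigma$ is stratified then every satisfiable problem has a small
solution. First-order unification exposes the structure which all solutions
must have. We then discard most of the free names in the remaining unknowns,
taking care that no bound name loses its binder.

\subsection{First-order reduction}

We adapt the first-order reduction which Lakin uses as a termination test
\cite[Section~5.2]{Lak11}.

\begin{defi}[Aligned problems]
A problem is \emph{aligned} if the two sides of each equation become identical
when every variable is replaced by its sort.
\end{defi}

\begin{lem}[Alignment]\label{lem:align}
Let $\Phi$ be a satisfiable problem of size $n$. There is a substitution
$\sigma$ of terms for variables such that $\sigma(\Phi)$ is aligned,
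satisfiable and of size $2^{O(n)}$.
\end{lem}
\begin{proof}
For a term $t$, let $t^\flat$ be the first-order term obtained by replacing
each variable of name sort $N$ by $\bullet_N$. Let $V$ solve $\Phi$, and choose
a tree $g_x$ in $V(x)$ for each data variable $x$. Then $x\mapsto g_x^\flat$
unifies $t^\flat$ and $t'^\flat$ for every equation $t=t'$ of $\Phi$. Hence
these first-order equations have a well-sorted most general unifier $\theta$.
It is represented by a directed acyclic graph with $O(n)$ edges, so each
$\theta(x)$ has size $2^{O(n)}$.

For a data variable $x$, obtain $\sigma(x)$ from $\theta(x)$ by replacing every
\emph{occurrence} of a variable or of a constant $\bullet_N$ by its own new
variable of the same sort. Let $\sigma$ leave name variables unchanged. The
terms $\sigma(t)$ and $\theta(t^\flat)$ differ only at leaves of these kinds,
so $\sigma(\Phi)$ is aligned and has the stated size.

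Each $g_x^\flat$ is an instance of $\theta(x)$. Hence $g_x$ is an instance of
$\sigma(x)$, in which no variable is repeated. Different terms $\sigma(x)$
share no variables, so there is a valuation $V'$ with
$\den{\sigma(x)}{V'}=V(x)$ for every variable $x$ of $\Phi$. It solves
$\sigma(\Phi)$.
\end{proof}

\subsection{Pruning solutions}

Fix an aligned problem $\Phi$ of size $m$ and a solution $V$. Two subterms
\emph{face} each other if they occupy the same position in the two sides of an
equation. Partition the variables into \emph{classes} by the equivalence
relation generated by facing.

Descending through an equation with Lemma~\ref{lem:basic}(1) shows that the
values of facing subterms differ by a permutation. Hence we can choose an
$\alpha$-tree $u_C$ for each class $C$, and a permutation $\pi_x$ for each
$x\in C$, such that
\[
  V(x)=\pi_x\cdot u_C .
\]
We will keep the permutations $\pi_x$ and replace the trees $u_C$.

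\begin{defi}[Slots and occurrences]
A \emph{slot} is a pair $(C,n)$ with $n\in\fn(u_C)$. An \emph{occurrence} is a
pair $o=(p,n)$, where $p$ is a position in $\Phi$ holding a variable $x\in C$
and $(C,n)$ is a slot. We put $\slot(o)=(C,n)$ and $\nm(o)=\pi_x(n)$.

For each subterm $s$ of $\Phi$, identified with its position, we define the set
$\Free(s)$ of occurrences free in $s$. If $s$ is a variable, it consists of all
occurrences at that position. For an abstraction,
\[
  \Free(\abs{b}{t})=\{o\in\Free(t)\mid \nm(o)\notin\fn(\den{b}{V})\}.
\]
At the other term-formers we take unions.
\end{defi}

By induction, $\fn(\den{s}{V})=\nm(\Free(s))$, and every member of $\Free(s)$
lies at a visible position of $s$. An occurrence in
$\Free(t)\setminus\Free(\abs{b}{t})$ is \emph{captured} at $\abs{b}{t}$. It is
not free in any larger subterm, so it is captured at only one abstraction. For
each such $o$, choose a \emph{witness} $\wit(o)\in\Free(b)$ with
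$\nm(\wit(o))=\nm(o)$.

\begin{defi}[Closed sets of slots]
A set $\cS$ of slots is \emph{closed} if $\slot(o)\in\cS$ implies
$\slot(\wit(o))\in\cS$ for every captured occurrence $o$.
\end{defi}

\begin{lem}[Pruning]\label{lem:prune}
Let $\cS$ be closed. For each class $C$, suppose that $u'_C$ is an
$\alpha$-tree of the same sort as $u_C$ with
$\fn(u'_C)=\{n\mid(C,n)\in\cS\}$. Then the valuation given by
$V'(x)=\pi_x\cdot u'_C$ for $x\in C$ solves $\Phi$.
\end{lem}
\begin{proof}
Let $\Free_\cS(s)$ be the set of $o\in\Free(s)$ with $\slot(o)\in\cS$. We first
show by induction that every subterm $s$ of $\Phi$ satisfies
\begin{equation}\label{eq:support}
  \fn(\den{s}{V'})=\nm(\Free_\cS(s))\subseteq\fn(\den{s}{V}).
\end{equation}
The inclusion is clear, and the equality is immediate unless $s=\abs{b}{t}$. In
that case the induction hypothesis gives
\[
  \fn(\den{s}{V'})=\nm(\Free_\cS(t))\setminus\nm(\Free_\cS(b)).
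\]
Let $o\in\Free_\cS(t)$. If $o$ is captured at $s$, then closure gives
$\wit(o)\in\Free_\cS(b)$, so $\nm(o)$ is removed. Otherwise $\nm(o)$ lies
outside $\fn(\den{b}{V})\supseteq\nm(\Free_\cS(b))$, so it is retained. This
proves \eqref{eq:support}.

For a name variable $a$, \eqref{eq:support} forces $V'(a)=V(a)$. Another use of
\eqref{eq:support} then shows that $V'$ satisfies the freshness constraints.

For the equations, we prove that for all facing subterms $s,s'$ and all
permutations $\pi$,
\begin{equation}\label{eq:transfer}
  \pi\cdot\den{s}{V}=\den{s'}{V}\quad\Longrightarrow\quad
  \pi\cdot\den{s}{V'}=\den{s'}{V'} .
\end{equation}
We use induction on $s$. By alignment, $s$ and $s'$ are both variables or have
the same outermost term-former. The cases of unit, tuples and constructors are
componentwise.

If $s$ and $s'$ are variables $x,x'\in C$, then $\pi\pi_x$ and $\pi_{x'}$ agree
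on $\fn(u_C)$ by Lemma~\ref{lem:basic}(2). They therefore agree on
$\fn(u'_C)$, and the same lemma gives the conclusion.

Suppose that $s=\abs{b}{t}$ and $s'=\abs{b'}{t'}$.
Lemma~\ref{lem:basic}(1) gives a permutation $\rho$ which agrees with $\pi$ on
$\fn(\den{s}{V})$ and maps $\den{b}{V}$ to $\den{b'}{V}$ and $\den{t}{V}$ to
$\den{t'}{V}$. Applying the induction hypothesis to $\rho$ in both components,
we obtain $\rho\cdot\den{s}{V'}=\den{s'}{V'}$. By \eqref{eq:support}, $\rho$
and $\pi$ agree on $\fn(\den{s}{V'})$, so we may replace $\rho$ by $\pi$.

Taking $\pi$ to be the identity in \eqref{eq:transfer} completes the proof.
\end{proof}

Note that $u'_C$ need not have the same shape as $u_C$. Only its sort and its
free names matter. The next lemma is the only place where we use
stratification.

\begin{lem}[Small closed sets]\label{lem:closed}
Suppose that $\Sigma$ is stratified and has $d$ data sorts. There is a closed
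set $\cS$ of size $O(m^{d+1})$ which, whenever $\fn_N(u_C)\neq\emptyset$,
contains a slot $(C,n)$ with $n$ of sort $N$.
\end{lem}
\begin{proof}
Call a slot $(C,n)$, with $n$ of sort $N$, \emph{unbounded} if the sort of $C$
is an $N$-unbounded data sort. Let $\cS_0$ contain every slot which is not
unbounded, and one unbounded slot for each pair $C,N$ that has any. Then
$|\cS_0|=O(m)$. Define
\[
  \cS_{i+1}=\{\slot(\wit(o))\mid o\text{ is captured and }\slot(o)\in\cS_i\}
  \setminus(\cS_0\cup\dots\cup\cS_i).
\]
The union $\cS$ of these sets is closed. A slot has at most $m$ occurrences, so
$|\cS_{i+1}|\le m|\cS_i|$. It remains to show that $\cS_{d+1}$ is empty.

Suppose that $o$ is captured at an abstraction of type $[B]U$, and that the
slots of $o$ and $\wit(o)$ are both unbounded. Their names have the same sort
$N$. Let $D$ and $E$ be the sorts of their respective classes. Since free
occurrences are visible, $D\in\vis(U)$ and $E\in\vis(B)$. In particular $B$ is
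not a name sort, so $[B]U$ occurs in $\Sigma$. Thus $D\to E$ is an edge of
$\mathcal G_N$.

All slots outside $\cS_0$ are unbounded. Tracing a slot of $\cS_{d+1}$ back
through $\cS_d,\dots,\cS_1$ would therefore give a walk on $d+1$ vertices in
one binding graph. This is impossible in an acyclic graph with at most $d$
vertices.
\end{proof}

\subsection{Correctness of the decision procedure}

We still need small trees with prescribed free names. Some care is required
because a sort may force its trees to contain names which must then be bound.

\begin{lem}[Small trees]\label{lem:small}
Let $g$ be a tree whose type is a sort of $\Sigma$. Let $\Omega\subseteq\fn(g)$
contain a name of each sort represented in $\fn(g)$. Then some tree $g'$ of the
same sort has $\fn(g')=\Omega$ and size $O((|\Omega|+1)^2)$.
\end{lem}
\begin{proof}
Define the \emph{$N$-closable} skeletons recursively. Every leaf other than
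$\bullet_N$ is $N$-closable. A tuple or constructor application is $N$-closable
if all of its arguments are. An abstraction is $N$-closable if its body is, or
if its binder has an $N$-leaf which is visible in that binder.

By induction, a tree with no free names of sort $N$ has an $N$-closable
skeleton. Conversely, the $N$-leaves of an $N$-closable skeleton can be named
so that none is free. This is again an induction, whose only non-trivial case
is an abstraction with a visible $N$-leaf in its binder. There we use
Lemma~\ref{lem:naming} to make some name $n$ free in the binder, and we give
the name $n$ to every $N$-leaf of the body.

For each name in $\Omega$, mark a visible leaf of $g^\flat$ which carried that
name. The \emph{state} of a node consists of its type, the set of $N$ for which
its subtree has a visible $N$-leaf, and the set of $N$ for which its subtree is
$N$-closable. The number $q$ of possible states depends only on $\Sigma$. The
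state of a node is determined by its symbol and the states of its children.

If a node and a proper descendant have the same state, and their subtrees
contain the same marked leaves, replace the larger subtree by the smaller. This
preserves the state of the root and keeps every marked leaf visible. Repeat the
step for as long as possible. Along any path the set of marked leaves in the
current subtree takes at most $|\Omega|+1$ values, so each path now has at most
$q(|\Omega|+1)$ nodes. Hence at most $q|\Omega|(|\Omega|+1)$ nodes have a mark
in their subtree. An unmarked subtree has height at most $q$, and so has
bounded size. The resulting skeleton therefore has the required size.

We name its leaves one sort at a time. If $\Omega$ contains names of sort $N$,
we apply Lemma~\ref{lem:naming} to the set of those names. If not, then
$\fn_N(g)=\emptyset$. The skeleton is then $N$-closable, and we name its
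$N$-leaves so that none is free.
\end{proof}

\begin{thm}[Decision procedure]\label{thm:upper}
Let $\Sigma$ be stratified. Every satisfiable problem of size $n$ has a
solution represented by trees of total size $2^{O(n)}$, and $\Sat(\Sigma)$ is
in \NEXP{}. Its restriction to aligned problems is in \NP{}.
\end{thm}
\begin{proof}
Consider first a satisfiable aligned problem of size $m$. Choose $\cS$ by
Lemma~\ref{lem:closed}. Lemma~\ref{lem:small} provides trees $u'_C$ of size
$O(m^{2d+2})$ which meet the hypothesis of Lemma~\ref{lem:prune}. The problem
thus has a solution of size polynomial in $m$.

For a general satisfiable problem $\Phi$, apply this to the problem
$\sigma(\Phi)$ of Lemma~\ref{lem:align}, obtaining a solution $V'$. Then
$x\mapsto\den{\sigma(x)}{V'}$ is a solution of $\Phi$ of size $2^{O(n)}$.

The procedure guesses trees within the relevant bound and checks the
constraints using Lemma~\ref{lem:check}. Solutions are closed under
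permutations, so the names can be drawn from an initial segment of each sort no
longer than that bound.
\end{proof}

\section{Encoding finite group actions}
\label{sec:groups}

We now suppose that $\Sigma$ is not stratified. Fix a name sort $N$ and a cycle
\[
  D_0\to D_1\to\cdots\to D_{k-1}\to D_0
\]
in $\mathcal G_N$, with indices read modulo $k$. Two values of sort $D_1$ will
describe a function on names, which an abstraction can apply to values of sort
$D_0$. The rest of the cycle will force one value of sort $D_0$ to contain
\emph{every} name which that function moves. Identities between such functions
can then be tested on this one value.

\subsection{Defining the encoding}

Reserve a variable $c_M$ for each name sort $M$. A \emph{frame} is a term with
one hole, at a visible position, which contains no variables except the $c_M$.
A \emph{gadget} is a term of the form
\[
  A(y,x)=\abs{b[y]}{\,t[x]},
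\]
where $b$ and $t$ are frames. By Definition~\ref{def:graph} and inhabitation,
the edge $D_i\to D_{i+1}$ gives a gadget $A_i(y,x)$ with $y$ of sort $D_{i+1}$
and $x$ of sort $D_i$. Since $D_0$ is $N$-unbounded, there is also a frame $e$
of sort $D_0$ with a hole of sort $N$. Thus $A_*(y,a)=A_0(y,e[a])$ is a gadget
whose second argument is a name.

To analyse gadgets, let $\overline u$ be the sequence of free names of sort $N$
in $u$, read from left to right with repetitions. Formally, a name of sort $N$
gives a one-element sequence, other leaves give the empty sequence, and tuples
and constructors concatenate. The sequence of $\abs{b}{v}$ is $\overline v$
with the members of $\fn(b)$ deleted. This operation commutes with
permutations. It respects $=_\alpha$ by induction, because the permutation in
Definition~\ref{def:alpha} fixes every entry that remains.

If some permutation maps $\overline y$ to $\overline{y'}$, we define a function
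$f_{y,y'}$ on names of sort $N$. It maps each entry of $\overline y$ to the
corresponding entry of $\overline{y'}$, and it fixes all names outside
$\fn_N(y)$. It need not be injective.

Given values for the $c_M$, let $c$ be the value of $c_N$. Call an
$\alpha$-tree \emph{clean} if $c$ is not free in it.

\begin{lem}[Gadget equations]\label{lem:gadget}
Let $A$ be a gadget, and let $y,y',x,x'$ be clean $\alpha$-trees of the
appropriate sorts.
\begin{enumerate}
\item If $A(y,x)=A(y',x')$, then some permutation fixes
  $\fn_N(x)\setminus\fn_N(y)$, maps $\overline y$ to $\overline{y'}$, and maps
  $\overline x$ to $\overline{x'}$. In particular, $f_{y,y'}$ is defined and
  maps $\overline x$ to $\overline{x'}$ entry by entry.
\item If $\rho$ moves only names in $\fn_N(y)$, then
  $A(y,x)=A(\rho\cdot y,\rho\cdot x)$.
\end{enumerate}
\end{lem}
\begin{proof}
The only name of sort $N$ which a frame $h$ can contribute or bind is $c$.
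Hence there are numbers $p,q$, depending only on $h$, such that
\begin{equation}\label{eq:frame}
  \overline{h[u]}=c^{\,p}\;\overline u\;c^{\,q}\qquad\text{for all clean }u.
\end{equation}
For (1), Definition~\ref{def:alpha} gives a permutation $\rho$ which maps
$b[y]$ to $b[y']$, maps $t[x]$ to $t[x']$, and fixes
$\fn(t[x])\setminus\fn(b[y])$. By \eqref{eq:frame} it has the three stated
properties. It follows that $\rho$ agrees with $f_{y,y'}$ on $\fn_N(x)$.

For (2), note that $\fn_N(y)\subseteq\fn(b[y])$ by \eqref{eq:frame}, and that
$\rho$ fixes the values of all the $c_M$. Now apply Lemma~\ref{lem:basic}(3).
\end{proof}

Let $G$ be the group of Theorem~\ref{thm:slob}. Choose a finite generating set
$\Gamma$ closed under formal inverses, and a finite set $R$ of non-empty
defining relators over $\Gamma$ which includes $\gamma\gamma^{-1}$ for each
$\gamma\in\Gamma$.

\begin{defi}[The problem associated with a word]\label{def:phiw}
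For a word $w$ over $\Gamma$, the problem $\Phi_w$ uses variables $x_i$ and
$x_i^\gamma$ of sort $D_i$, for $0\le i<k$ and $\gamma\in\Gamma$. It has the
following constraints.
\begin{enumerate}
\item[(G1)] For all $i$ and $\gamma$, the equation
  $A_i(x_{i+1},x_i)=A_i(x_{i+1}^\gamma,x_i^\gamma)$.
\item[(G2)] For each relator $\gamma_\ell\cdots\gamma_1$ in $R$, the equations
  \[
    A_0(x_1,z_{j-1})=A_0(x_1^{\gamma_j},z_j)\qquad(1\le j\le\ell).
  \]
  Here $z_0$ and $z_\ell$ are both $x_0$, and the other $z_j$ are new variables
  of sort $D_0$.
\item[(G3)] Writing $w=\gamma_\ell\cdots\gamma_1$, the constraint
  $a_0\fresh a_\ell$ and the equations
  \[
    A_*(x_1,a_{j-1})=A_*(x_1^{\gamma_j},a_j)\qquad(1\le j\le\ell),
  \]
  where the $a_j$ are new variables of sort $N$.
\item[(G4)] The constraint $c_N\fresh v$ for every variable $v$ other than the
  $c_M$.
\end{enumerate}
\end{defi}

\subsection{Correctness of the encoding}

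\begin{lem}[From finite quotients to solutions]\label{lem:complete}
If $w$ survives then $\Phi_w$ is satisfiable.
\end{lem}
\begin{proof}
Choose any values for the $c_M$. The regular action of a suitable finite
quotient gives an action of $G$ on a finite set $\Omega$ in which $w$ moves a
point $n$. Identify $\Omega$ with a set of names of sort $N$ other than $c$,
and let $G$ fix all other names. By unboundedness and Lemma~\ref{lem:naming},
each $D_i$ has an $\alpha$-tree $u_i$ with $\fn_N(u_i)=\Omega$.

Assign $u_i$ to $x_i$ and $\gamma\cdot u_i$ to $x_i^\gamma$. In (G2), assign
$(\gamma_j\cdots\gamma_1)\cdot u_0$ to $z_j$. This is consistent at $j=\ell$
because relators act trivially. In (G3), assign
$(\gamma_j\cdots\gamma_1)\cdot n$ to $a_j$. All of these values are clean, and
$a_0$ and $a_\ell$ receive different names. Every equation is an instance of
Lemma~\ref{lem:gadget}(2).
\end{proof}

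\begin{lem}[From solutions to finite quotients]\label{lem:sound}
If $\Phi_w$ is satisfiable then $w$ survives.
\end{lem}
\begin{proof}
Fix a solution, and identify variables with their values. By (G4) we may apply
Lemma~\ref{lem:gadget}(1) to every equation.

By (G1), each function $f_i^\gamma=f_{x_i,x_i^\gamma}$ is defined, and
$f_{i+1}^\gamma$ maps $\overline{x_i}$ to $\overline{x_i^\gamma}$. Thus
$f_i^\gamma$ and $f_{i+1}^\gamma$ agree on $\fn_N(x_i)$. This set contains all
names moved by $f_i^\gamma$, so every name moved by $f_i^\gamma$ is also moved
by $f_{i+1}^\gamma$. Following the cycle from $1$ to $k$, we see that every
name moved by $f_1^\gamma$ is moved by $f_0^\gamma$. Every such name therefore
belongs to the finite set $\Omega=\fn_N(x_0)$.

Write $f^\gamma$ for $f_1^\gamma$. If $\gamma_\ell\cdots\gamma_1$ is a relator,
then (G2) shows that $f^{\gamma_\ell}\circ\cdots\circ f^{\gamma_1}$ maps
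$\overline{x_0}$ to itself, and hence fixes $\Omega$. Each factor fixes the
names outside $\Omega$, so the composite is the identity. The relators
$\gamma\gamma^{-1}$ now show that every $f^\gamma$ is a bijection, and so
restricts to a permutation of $\Omega$. Consequently $\gamma\mapsto f^\gamma$
defines a homomorphism from $G$ to the finite group of permutations which move
only names in $\Omega$. By (G3), the image of $w$ maps $a_0$ to
$a_\ell\neq a_0$.
\end{proof}

We can now prove our main result.

\begin{thm}[Dichotomy]\label{thm:dichotomy}
Let $\Sigma$ be a signature whose sorts are inhabited.
\begin{enumerate}
\item If $\Sigma$ is stratified then $\Sat(\Sigma)$ is in \NEXP{}.
\item Otherwise $\Sat(\Sigma)$ is recursively enumerable but undecidable. It
  remains undecidable for aligned problems whose number of data variables is
  bounded by a constant depending on $\Sigma$.
\end{enumerate}
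It is decidable which case applies.
\end{thm}
\begin{proof}
Part (1) is Theorem~\ref{thm:upper}. For (2), satisfiability is semi-decided by
enumerating valuations. Lemmas~\ref{lem:complete} and~\ref{lem:sound} show that
$w\mapsto\Phi_w$ reduces the problem of Theorem~\ref{thm:slob} to
$\Sat(\Sigma)$. Each $\Phi_w$ is aligned, and its data variables do not depend
on $w$. The binding graphs were shown to be computable in
Section~\ref{sec:syntax}.
\end{proof}

\subsection{Six data variables}

The constant in Theorem~\ref{thm:dichotomy} comes from the presentation of $G$.
When the cycle is a loop, we can move the presentation into the constraints on
names. We use the fibre product construction of Mihailova \cite{Mih58}.

\begin{thm}[Undecidability with six data variables]\label{thm:six}
If some binding graph of $\Sigma$ has a loop, then $\Sat(\Sigma)$ is
undecidable for problems with six data variables and arbitrarily many name
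variables.
\end{thm}
\begin{proof}
Take $k=1$ above. We use variables $x_1,x_2,x_3,y_1,y_2,y_3$, now all of sort
$D_0$. We require all variables except the $c_M$ to be clean, as in (G4), and
impose the nine equations
\begin{equation}\label{eq:nine}
  A_0(x_i,y_j)=A_0(y_j,x_i)\qquad(1\le i,j\le3).
\end{equation}
Let $\FF$ be the free group of rank two. We first relate \eqref{eq:nine} to
finite actions of $\FF\times\FF$.

\emph{Solutions give actions.} In a solution, Lemma~\ref{lem:gadget}(1) gives a
permutation which exchanges $\overline{x_i}$ and $\overline{y_j}$ and fixes
$\fn_N(y_j)\setminus\fn_N(x_i)$. It maps $\fn_N(y_j)$ onto $\fn_N(x_i)$, so
this difference is empty and the two sets are equal. Thus all six values have
the same set $\Omega$ of free names of sort $N$. For $u,v,v'$ among these
values, $f_{u,v}$ is a permutation moving only names in $\Omega$, and
$f_{v,v'}f_{u,v}=f_{u,v'}$. Moreover,
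$\tau_{ij}=f_{x_i,y_j}=f_{y_j,x_i}$ is its own inverse.

Put $\alpha_i=f_{x_3,x_i}$ and $\beta_j=f_{y_3,y_j}$. Then
$\alpha_i=\tau_{ij}\tau_{3j}$ for every $j$, and $\beta_j=\tau_{ij}\tau_{i3}$
for every $i$. Hence
\[
  \alpha_i\beta_j=(\tau_{ij}\tau_{3j})(\tau_{3j}\tau_{33})=\tau_{ij}\tau_{33}
  =(\tau_{ij}\tau_{i3})(\tau_{i3}\tau_{33})=\beta_j\alpha_i .
\]
So $\FF\times\FF$ acts on names with finite orbits, the generators of the first
factor acting as $\alpha_1,\alpha_2$ and those of the second as
$\beta_1,\beta_2$. By Lemma~\ref{lem:gadget}(1), the equations
\begin{equation}\label{eq:steps}
  A_*(x_3,a)=A_*(x_i,a')\qquad\text{and}\qquad A_*(y_3,a)=A_*(y_j,a')
\end{equation}
force $a'=\alpha_i(a)$ and $a'=\beta_j(a)$ respectively. Inverses are obtained
by exchanging $a$ and $a'$. For $g\in\FF\times\FF$, we can therefore force
$a'=g\cdot a$ by a chain of such equations through new name variables. We write
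$a'\doteq g\cdot a$ for this chain. An empty chain is the equation $a'=a$.

\emph{Actions give solutions.} Let $\FF\times\FF$ act on a finite, non-empty
set $\Omega_0$, with generators acting as $\alpha_1,\alpha_2$ and
$\beta_1,\beta_2$. Let $\alpha_3$ and $\beta_3$ be the identity. Identify
$\Omega=\Omega_0\times\{1,-1\}$ with a set of names of sort $N$ other than $c$,
and define permutations of it by
\[
  \xi_i(p,\varepsilon)=(\alpha_i^{\varepsilon}(p),\varepsilon),\qquad
  \eta_j(p,\varepsilon)=(\beta_j^{-\varepsilon}(p),-\varepsilon).
\]
Choose $u$ of sort $D_0$ with $\fn_N(u)=\Omega$, and assign $\xi_i\cdot u$ to
$x_i$ and $\eta_j\cdot u$ to $y_j$. The permutation $\eta_j\xi_i^{-1}$ sends
$(p,\varepsilon)$ to
$(\beta_j^{-\varepsilon}\alpha_i^{-\varepsilon}(p),-\varepsilon)$. It is its own
inverse because $\alpha_i$ and $\beta_j$ commute. It therefore exchanges the
values of $x_i$ and $y_j$, and Lemma~\ref{lem:gadget}(2) gives \eqref{eq:nine}.
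On $\Omega_0\times\{1\}$, the permutations $\xi_i\xi_3^{-1}$ and
$\eta_j\eta_3^{-1}$ act as $\alpha_i$ and $\beta_j$. By the same lemma, the
equations \eqref{eq:steps} hold for any names in this copy of $\Omega_0$ which
are related by the corresponding generator.

\emph{The reduction.} Present $G$ with $r\ge2$ generators and a finite set
$R_0$ of relators. By the Nielsen--Schreier formula, a subgroup $H$ of index
$r-1$ in $\FF$ is free of rank $r$. Identify a basis $h_1,\dots,h_r$ of $H$
with the generators of the presentation. Given a word $w$, add the constraints
\[
  a\doteq(h_l,h_l)\cdot a\quad(1\le l\le r),\qquad
  a\doteq(s,1)\cdot a\quad(s\in R_0),\qquad
  a'\doteq(w,1)\cdot a,\qquad a\fresh a'.
\]
In a solution, $L=\{h\in H\mid(h,1)\cdot a=a\}$ has finite index in $H$,
contains $R_0$ and omits $w$. It is normal in $H$, because $(g,g)$ fixes $a$
for all $g\in H$ and $(ghg^{-1},1)=(g,g)(h,1)(g,g)^{-1}$. So $H/L$ is a finite
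quotient of $G$ in which $w$ is non-trivial.

Conversely, let $\varphi$ be a homomorphism from $H$ to a finite group which
kills $R_0$ but not $w$. The subgroup
$J=\{(g,h)\in H\times H\mid\varphi(g)=\varphi(h)\}$ has finite index in
$\FF\times\FF$. It contains every $(h_l,h_l)$ and every $(s,1)$ with
$s\in R_0$, but it does not contain $(w,1)$. The action on its left cosets,
with $a$ assigned the name $(J,1)$, gives a solution. The result now follows
from Theorem~\ref{thm:slob}.
\end{proof}

\begin{exa}[The polyadic $\pi$-calculus]
For $\Sigma_\pi$ we can take $A_0(y,x)=\abs{y}{\kw{Out}(c_N,x,0)}$. After
applying $\kw{In}$ to both sides, the equations \eqref{eq:nine} read
\[
  c(\vec x_i).\,\overline c\langle\vec y_j\rangle.\,0\;=_\alpha\;
  c(\vec y_j).\,\overline c\langle\vec x_i\rangle.\,0 .
\]
The equations \eqref{eq:steps} have the same form, with a single name as
output. In the solutions constructed above, $u$ can be a list without
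repetitions. Undecidability therefore persists under the usual requirement that
the parameters of an input be distinct.
\end{exa}

\begin{rem}[Unrestricted abstraction types]
Suppose that constraints may use every type $[B]U$, whether or not it occurs in
the signature. Then any $N$-unbounded sort $D$ gives a gadget $\abs{y}{x}$ of
type $[D]D$, and the proof of Theorem~\ref{thm:six} applies. In this case
\eqref{eq:nine} consists of nine copies of \eqref{eq:intro}.
\end{rem}

\section{Encoding full equivariant unification}
\label{sec:eu}

We return to stratified signatures and examine their expressive power. A pair
of binders can simulate a permutation variable. This gives both a translation
of equivariant unification and a lower bound matching Theorem~\ref{thm:upper}.

\subsection{Permutation variables}

\begin{lem}[Permutation constraints]\label{lem:perm}
Suppose that the $\alpha$-trees $l,l',u_j,u'_j$ satisfy
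$\abs{l}{u_j}=\abs{l'}{u'_j}$ for $1\le j\le r$, where $r\ge1$. Then there is a
single permutation $\pi$ which, for every $j$, maps $u_j$ to $u'_j$ and fixes
$\fn(u_j)\setminus\fn(l)$.
\end{lem}
\begin{proof}
Let $\rho_j$ witness the $j$th equation. All $\rho_j$ map $l$ to $l'$, so they
agree on $\fn(l)$. Define $f$ on $\fn(l)\cup\bigcup_j\fn(u_j)$ to be their
common value on $\fn(l)$ and the identity elsewhere. Then $f$ agrees with
$\rho_j$ on $\fn(l)\cup\fn(u_j)$. Two distinct names in its domain are either
both outside $\fn(l)$, or both in one of the sets $\fn(l)\cup\fn(u_j)$. In
either case their images differ. Thus $f$ is a finite sort-preserving
injection, and it extends to a permutation $\pi$. By Lemma~\ref{lem:basic}(2),
$\pi\cdot u_j=\rho_j\cdot u_j=u'_j$.
\end{proof}

For each permutation variable $Q$, introduce new list variables $l_Q$ and
$l'_Q$, and translate
\begin{equation}\label{eq:translate}
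  x'=Q\cdot x\qquad\text{as}\qquad\abs{l_Q}{x}=\abs{l'_Q}{x'} .
\end{equation}
Lemma~\ref{lem:perm} recovers a value for $Q$ from any solution of the
translated equations. Conversely, given a value $\pi$ for $Q$, let $l_Q$ list
exactly the names moved by $\pi$, and let $l'_Q=\pi\cdot l_Q$. The translated
equations then hold by Lemma~\ref{lem:basic}(3). We call this the
\emph{standard choice} of lists.

\begin{thm}[Correctness of the translation]\label{thm:eu}
For every ordinary signature $\Sigma$ there is a stratified signature
$\Sigma^+$ such that satisfiability of equivariant unification problems over
$\Sigma$ reduces to $\Sat(\Sigma^+)$ in polynomial time.
\end{thm}
\begin{proof}
Add a new sort $\kw{list}$, with $\kw{Nil}$ and one $\kw{Cons}$ constructor for
each name sort. Add a further sort $\kw{wrap}$, with a constructor of type
$[\kw{list}]S\to\kw{wrap}$ for each sort $S$ of $\Sigma$. Every edge in a
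binding graph of the resulting signature $\Sigma^+$ goes from a sort of
$\Sigma$ to $\kw{list}$, so $\Sigma^+$ is stratified.

Given a problem, expand variables of compound type. Replace name constants by
variables which are constrained to be pairwise distinct. This preserves
satisfiability, since a solution can be renamed, conjugating the values of
permutation variables, to restore the original constants. Write each
permutation expression as a product of swappings, permutation variables and
inverses of permutation variables.

Now eliminate these factors from the inside out. An innermost application has
the form $\Pi\cdot t$, where $t$ contains no permutations and $\Pi$ is $Q$,
$Q^{-1}$ or a swapping of two variables. Replace it by a copy of $t$ with a new
variable $x'$ in place of each variable $x$, and record $x'=\Pi\cdot x$. Terms
do not grow, so polynomially many equations are recorded. Rewrite
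$x'=Q^{-1}\cdot x$ as $x=Q\cdot x'$, and apply \eqref{eq:translate}.

Finally, following \cite[Section~6.1]{Lak11}, translate $x'=(a\;b)\cdot x$ as
$\abs{a}{\abs{b}{x'}}=\abs{b}{\abs{a}{x}}$. This is correct at every sort.
Indeed, $(a\;b)$ fixes the free names of the right-hand side, which therefore
equals $\abs{a}{\abs{b}{((a\;b)\cdot x)}}$, and abstraction by a fixed name is
injective.
\end{proof}

\subsection{A matching lower bound}

Write $\lambda l.\,t$ for $\kw{Lam}\,\abs{l}{t}$. By \eqref{eq:translate},
problems over $\Sigma_\lambda$ can apply permutation variables to terms of sort
$\kw{exp}$, using new variables for intermediate results. Nested abstractions
give something more. They can say that no name in a term is moved by both of
two permutations.

\begin{lem}[Exclusion constraints]\label{lem:excl}
Consider a problem over $\Sigma_\lambda$ which contains the translations of
$Y=P\cdot X$ and $Y'=Q\cdot X$, and the equation
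\begin{equation}\label{eq:excl}
  \lambda l_P.\,\lambda l_Q.\,X=\lambda l'_P.\,\lambda l_Q.\,Y .
\end{equation}
In any solution, with $P$ and $Q$ recovered from their translated equations by
Lemma~\ref{lem:perm}, no name in $\fn(X)$ is moved by both $P$ and $Q$.
Conversely, if $Y=P\cdot X$ and $P,Q$ move disjoint sets of names, then
\eqref{eq:excl} holds for the standard choice of lists.
\end{lem}
\begin{proof}
Applying Lemma~\ref{lem:basic}(1) twice to \eqref{eq:excl} gives a permutation
$\rho$ with $\rho\cdot l_Q=l_Q$ and $\rho\cdot X=Y=P\cdot X$. So $\rho$ fixes
$\fn(l_Q)$ and agrees with $P$ on $\fn(X)$. If $Q$ moves $n\in\fn(X)$, then
$n\in\fn(l_Q)$ by Lemma~\ref{lem:perm}, and hence $P(n)=\rho(n)=n$.

For the converse we have $P\cdot l_Q=l_Q$, so \eqref{eq:excl} is an instance of
Lemma~\ref{lem:basic}(3).
\end{proof}

\begin{thm}[Complexity for the polyadic $\lambda$-calculus]\label{thm:nexp}
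$\Sat(\Sigma_\lambda)$ is \NEXP{}-complete.
\end{thm}
\begin{proof}
Membership follows from Theorem~\ref{thm:upper}. For hardness we use dependency
quantified Boolean formulae. Such a formula has universal variables
$u_1,\dots,u_n$, existential variables $v$, each with a dependency set
$I_v\subseteq\{1,\dots,n\}$, and a propositional matrix. It is true if each $v$
can be replaced by a function of $(u_i)_{i\in I_v}$ so that the matrix holds
for all values of the $u_i$. Deciding truth is \NEXP{}-complete \cite{PRA01}.
We may assume that the matrix is in conjunctive normal form, by naming its
subformulae with existential variables which depend on all of the $u_i$.

A \emph{signal} is either a literal over these variables or a \emph{selector}.
There is one selector for each occurrence of a literal in a clause. A
\emph{block} is a pair of complementary literals, or the list of selectors of
one clause. Two signals \emph{conflict} if they are complementary literals, or
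if one is a selector and the other is the complement of its literal. The
formula is true iff truth values can be assigned to the signals at every
$\varepsilon\in\{0,1\}^n$ so that:
\begin{enumerate}
\item[(a)] $u_i$ has value $\varepsilon_i$, and each existential $v$ depends
  only on the coordinates in $I_v$;
\item[(b)] each block contains a true signal; and
\item[(c)] conflicting signals are never both true.
\end{enumerate}
When the formula is true, we can arrange that each block contains exactly one
true signal, by selecting the first true literal of each clause.

We use permutation variables $H_1,\dots,H_n$, $F$, and $P_z$ for each signal
$z$. We also use a name variable $a$ and variables $X_0,\dots,X_n$ and $Y_z$ of
sort $\kw{exp}$. Write $X$ for $X_n$, and write $\mathit{Com}(P,Q)$ for
$P\cdot Q\cdot X=Q\cdot P\cdot X$. The problem is the translation of the
following polynomially many constraints.
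\begin{enumerate}
\item $X_0=\kw{Var}\,a$, and $X_i=\kw{App}(X_{i-1},H_i\cdot X_{i-1})$ for
  $1\le i\le n$.
\item $a\fresh F\cdot X_0$, and $\mathit{Com}(H_i,H_j)$ and
  $\mathit{Com}(F,H_i)$ for all $i,j$.
\item For each $i$: $P_{u_i}\cdot X_0=X_0$,
  $P_{u_i}\cdot H_i\cdot X_0=F\cdot H_i\cdot X_0$, and
  $\mathit{Com}(P_{u_i},H_j)$ for all $j\neq i$.
\item $\mathit{Com}(P_v,H_i)$ for each existential $v$ and each $i\notin I_v$.
\item $F\cdot X=P_{z_1}\cdots P_{z_r}\cdot X$ for each block $z_1,\dots,z_r$.
\item $Y_z=P_z\cdot X$ for each signal $z$, and the exclusion constraint
  \eqref{eq:excl} for $P_z$ and $P_{z'}$ whenever $z$ and $z'$ conflict.
\end{enumerate}

Suppose that the formula is true, and choose truth values with exactly one true
signal in each block. Identify $\{0,1\}^n\times\{0,1\}$ with a set of names.
On a name $(\varepsilon,\delta)$, let $H_i$ flip $\varepsilon_i$, let $F$ flip
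$\delta$, and let $P_z$ flip $\delta$ exactly when $z$ is true at
$\varepsilon$. Let $a$ be the all-zero name, and define $X_i$ and $Y_z$ by
their equations. Constraints (2)--(4) hold by construction and (a). Constraint
(5) holds because exactly one factor flips $\delta$ at each $\varepsilon$. The
exclusion constraints hold for the standard choice of lists, by (c) and
Lemma~\ref{lem:excl}.

Conversely, take a solution, recover the permutations by Lemma~\ref{lem:perm},
and put
\[
  a_\varepsilon=H_n^{\varepsilon_n}\cdots H_1^{\varepsilon_1}(a).
\]
By (1), these are the free names of $X$. We do not need them to be distinct.
Each constraint $\mathit{Com}(P,Q)$ says that $PQ$ and $QP$ agree on all of
them. Let $e_i$ be the $i$th unit vector. We claim that
\begin{equation}\label{eq:cube}
  H_i(a_\varepsilon)=a_{\varepsilon+e_i}\qquad\text{whenever }\varepsilon_i=0.
\end{equation}
This is the definition if $\varepsilon$ has no $1$ beyond coordinate $i$.
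Otherwise let $j>i$ be its last non-zero coordinate. Induction on the number of
non-zero coordinates gives
\[
  H_i(a_\varepsilon)=H_iH_j(a_{\varepsilon-e_j})=H_jH_i(a_{\varepsilon-e_j})
  =H_j(a_{\varepsilon-e_j+e_i})=a_{\varepsilon+e_i}.
\]
If $\mathit{Com}(P,H_i)$ holds and $\varepsilon_i=0$, then \eqref{eq:cube}
gives $P(a_{\varepsilon+e_i})=H_i(P(a_\varepsilon))$. Hence $P$ moves
$a_{\varepsilon+e_i}$ iff it moves $a_\varepsilon$. In particular, (2) implies
that $F$ moves every $a_\varepsilon$.

Declare $z$ true at $\varepsilon$ if $P_z$ moves $a_\varepsilon$. By (3), $u_i$
is false at the zero vector, true at $e_i$, and independent of the other
coordinates. Together with (4), this gives (a). If every signal of a block were
false at $\varepsilon$, then (5) would make $F$ fix $a_\varepsilon$. This gives
(b). Finally, (c) follows from Lemma~\ref{lem:excl}. So the formula is true.
\end{proof}

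\section{Related and future work}
\label{sec:related}

The closest earlier work is \cite{Lak11}, whose language is our special case of
ordinary signatures. We have borrowed its first-order reduction and its
encoding of swappings. The translation \eqref{eq:translate} plays the role of
its bijection constraint at arbitrary sorts. It uses list binders, so
Theorem~\ref{thm:eu} is a reduction to an extension of Lakin's language, not to
that language itself.

Schmidt-Schau\ss{} and his coauthors give \NP{} procedures for nominal
unification with name variables \cite{SSK19}, and with recursive let
expressions whose bindings are written out explicitly \cite{SKLVK22}. Two
further extensions admit unknowns which contain arbitrarily many binders.
Context variables are treated in \cite{SS18} in the presence of
distinct-variable constraints. Variables for letrec environments are treated in
\cite{SK21}, where termination is obtained by restricting their occurrences.
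Our decision procedure places no restriction on occurrences of variables or on
aliasing of names. We know of no earlier classification of signatures, or
undecidability theorem, for equality and freshness constraints over generalised
abstraction.

Second-order unification is undecidable \cite{Gol81}, but there a variable can
substitute arbitrary terms for its arguments. The problems of
Section~\ref{sec:groups} only rename names, and the two sides of each equation
already have the same shape. Their first-order reductions are always solvable,
so the test which secures termination in \cite{Lak11} gives no information
about them. A nearer analogue is the undecidable implication problem for
functional and inclusion dependencies \cite{Mit83,CV85}. Renaming resembles a
functional dependency, and the need for a bound name to occur in its binder
resembles an inclusion dependency. Likewise, closing under witnesses along an
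acyclic graph of sorts is a familiar source of small models in many-sorted
logic \cite{ARS10}. Lemma~\ref{lem:prune} is what makes that idea applicable to
$\alpha$-equivalence.

Several questions remain. We have not determined the exact complexity for each
stratified signature. Our procedure decides satisfiability by bounded search,
and an implementation would also need useful solved forms. Finally, the
specification language of \cite{UK12} includes set binders, and binding
functions which select only some of the names in a pattern. These lie outside
Definition~\ref{def:alpha}, and it would be interesting to extend the dichotomy
to them.

\section{Conclusion}
\label{sec:conclusion}

Once a variable may stand for a whole binder, $\alpha$-equivalence and
freshness can express the existence of finite group actions. We have shown that
the resulting constraint problem is undecidable exactly when sorts with
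unboundedly many names can bind one another in a cycle. For all other
signatures it is in \NEXP{}, and the polyadic $\lambda$-calculus attains this
bound. The condition can be checked from the datatype declarations, so the
designer of a nominal logic programming or rewriting system can tell in advance
whether a terminating and complete constraint solver exists.

\begin{thebibliography}{SKLVK22}

\bibitem[ARS10]{ARS10}
A.~Abadi, A.~Rabinovich and M.~Sagiv.
Decidable fragments of many-sorted logic.
\emph{J. Symbolic Computation}, 45(2):153--172, 2010.

\bibitem[BW15]{BW15}
M.~R. Bridson and H.~Wilton.
The triviality problem for profinite completions.
\emph{Inventiones Mathematicae}, 202:839--874, 2015. arXiv:1401.2273.

\bibitem[CF08]{CF08}
C.~Calv\`es and M.~Fern\'andez.
A polynomial nominal unification algorithm.
\emph{Theoretical Computer Science}, 403(2--3):285--306, 2008.

\bibitem[Che10]{Che10}
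J.~Cheney.
Equivariant unification.
\emph{J. Automated Reasoning}, 45(3):267--300, 2010.

\bibitem[CV85]{CV85}
A.~K. Chandra and M.~Y. Vardi.
The implication problem for functional and inclusion dependencies is
undecidable.
\emph{SIAM J. Computing}, 14(3):671--677, 1985.

\bibitem[Gol81]{Gol81}
W.~D. Goldfarb.
The undecidability of the second-order unification problem.
\emph{Theoretical Computer Science}, 13:225--230, 1981.

\bibitem[GP02]{GP02}
M.~J. Gabbay and A.~M. Pitts.
A new approach to abstract syntax with variable binding.
\emph{Formal Aspects of Computing}, 13:341--363, 2002.

\bibitem[Lak11]{Lak11}
M.~R. Lakin.
Constraint solving in non-permutative nominal abstract syntax.
\emph{Logical Methods in Computer Science}, 7(3:06), 2011. arXiv:1106.3445.

\bibitem[Mih58]{Mih58}
K.~A. Mihailova.
The occurrence problem for direct products of groups.
\emph{Doklady Akademii Nauk SSSR}, 119:1103--1105, 1958.

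\bibitem[Mit83]{Mit83}
J.~C. Mitchell.
The implication problem for functional and inclusion dependencies.
\emph{Information and Control}, 56(3):154--173, 1983.

\bibitem[Pit13]{Pit13}
A.~M. Pitts.
\emph{Nominal Sets: Names and Symmetry in Computer Science}.
Cambridge University Press, 2013.

\bibitem[PRA01]{PRA01}
G.~Peterson, J.~Reif and S.~Azhar.
Lower bounds for multiplayer noncooperative games of incomplete information.
\emph{Computers and Mathematics with Applications}, 41:957--992, 2001.

\bibitem[SK21]{SK21}
M.~Schmidt-Schau\ss{} and Y.~Kutz.
Nominal unification with letrec and environment-variables.
In \emph{Proceedings of LOPSTR 2020}. Springer, 2021.

\bibitem[SKLVK22]{SKLVK22}
M.~Schmidt-Schau\ss{}, T.~Kutsia, J.~Levy, M.~Villaret and Y.~Kutz.
Nominal unification and matching of higher order expressions with recursive
let.
\emph{Fundamenta Informaticae}, 185(3):247--283, 2022.

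\bibitem[Slo81]{Slo81}
A.~M. Slobodskoi.
Unsolvability of the universal theory of finite groups.
\emph{Algebra and Logic}, 20:139--156, 1981.

\bibitem[SPG03]{SPG03}
M.~R. Shinwell, A.~M. Pitts and M.~J. Gabbay.
FreshML: programming with binders made simple.
In \emph{Proceedings of ICFP 2003}, pages 263--274. ACM, 2003.

\bibitem[SS18]{SS18}
M.~Schmidt-Schau\ss{} and D.~Sabel.
Nominal unification with atom and context variables.
In \emph{Proceedings of FSCD 2018}, LIPIcs 108, article 28, 2018.

\bibitem[SSK19]{SSK19}
M.~Schmidt-Schau\ss{}, D.~Sabel and Y.~Kutz.
Nominal unification with atom-variables.
\emph{J. Symbolic Computation}, 90:42--64, 2019.

\bibitem[UK12]{UK12}
C.~Urban and C.~Kaliszyk.
General bindings and alpha-equivalence in Nominal Isabelle.
\emph{Logical Methods in Computer Science}, 8(2), 2012. arXiv:1206.0136.

\bibitem[UPG04]{UPG04}
C.~Urban, A.~M. Pitts and M.~J. Gabbay.
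Nominal unification.
\emph{Theoretical Computer Science}, 323(1--3):473--497, 2004.

\end{thebibliography}

\end{document}
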